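# Recovery of Mining Power from Temporary Forks in Blockchain Networks: An Identifiability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of computing power over mining pools affects how a proof-of-work blockchain forks. We ask whether the forks alone, without pool labels or timestamps, reveal that distribution. We consider finitely many honest longest-chain pools, at least two, with constant hash rates and a common positive delay between pools. The observer sees all blocks, including stale ones. We prove that the sequence of block counts per height determines the number of pools, every pool's share, and the delay $\mu$ measured in mean block intervals. For every delay and almost every share vector, it suffices to record whether each height forked, and we give an explicit inversion algorithm. When $\mu$ is known, the counts estimate all shares to any given additive accuracy from a number of heights that does not depend on the number of pools. Finally, as a common delay $\mu$ tends to zero, two fixed distributions whose power sums first differ at order $k$ become distinguishable from the counts at the scale of $\mu^{-(k-1)}$ heights.

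## 1 Introduction

The security of a proof-of-work blockchain such as Bitcoin [1] rests on mining power being spread over independent parties. This spread is usually measured by attributing blocks to pools through tags and payout addresses [2]. Miners choose these labels themselves, and nominally separate pools have been found to operate as one [3].

Temporary forks are another source of evidence. A pool hears of its own block at once, so it never forks against itself. Chen, Chen, Yu, Wu and Wu [4] built a fork model on this "last block effect", with one propagation delay between all pools. They computed approximate fork probabilities from the hash rate distribution. They also tabulated the number of branches in Ethereum's forks, and compared blockchains by the Gini coefficient of their pools.

We study the converse question: *does the anonymous record of forks determine the hash rate distribution?* The fork rate cannot do so, since it is one number that mixes concentration with delay. Barucca, Campajola and Xu [5] invert a first-order formula for it to obtain either one concentration index or the delay, given the other. However, the last block effect also makes forks at different heights dependent. We show that this dependence carries the rest of the information.

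We make three contributions, all for honest mining with a common delay.

- We derive the exact law of fork patterns, with no limit on the number or depth of branches. The lengths of fork-free runs are governed by a matrix whose characteristic polynomial encodes the shares.
- We prove that block counts per height identify all shares and the normalized delay. Outside a null set of share vectors, one bit per height does so.
- We find the order of the observation length needed to separate two fixed distributions at small delay. For known delay, we prove that estimation is possible uniformly in the number of pools.

Table 1 lists the main symbols. Section 2 develops the model and Section 3 states the recovery results. Section 4 discusses earlier work and Section 5 concludes. The appendices contain the proofs.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $M$, $x_i$ | Number of pools, and share of pool $i$ |
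| $\mu=\lambda\tau$, $q=e^{-\mu}$ | Block rate times delay, and its negative exponential |
| $W_n$ | Width of height $n$, i.e., its number of blocks |
| $f(\omega)$ | Long-run frequency of the width pattern $\omega$ |
| $e_k(x)$, $p_k(x)$ | Elementary symmetric polynomial, and $\sum_i x_i^k$ |
| $\beta(s)$, $b$ | $e^s-1-s$, and $\beta(\mu)/\mu$ |

## 2 Exact Temporary Fork Model

### 2.1 Lag Process Modeling

There are $M\ge2$ pools, with shares $x_i>0$ summing to one. Time is measured in units of $1/\lambda$, so pool $i$ finds blocks at Poisson rate $x_i$. It knows its own blocks immediately and all other blocks after time $\mu>0$. Each pool extends a longest chain that it knows. Ties may be broken by any rule, including that of [4], because they do not affect heights. A *system* is a triple $(M,x,\mu)$, up to reordering of the pools.

Let $T_i(n)$ be the time at which pool $i$ first knows a block of height $n$, with $T_i(0)=0$. Let $R_n=\min_iT_i(n)$. With independent exponential variables $\xi_{i,n}$ of rate $x_i$,
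$$R_{n+1}=\min_j\{T_j(n)+\xi_{j,n}\},\qquad T_i(n+1)=\min\{T_i(n)+\xi_{i,n},\,R_{n+1}+\mu\}.$$
The *lags* $d_i=T_i(n)-R_n\in[0,\mu]$ form a Markov chain. The pools that mine at height $n\ge1$ are $S(d)=\{i:d_i<\mu\}$, so $W_n=|S(d)|$.

For each set $S$ of pools and each first miner $l\in S$, take Lebesgue measure on the cell
$$d_l=0,\qquad 0<d_j<\mu\ \ (j\in S\setminus\{l\}),\qquad d_j=\mu\ \ (j\notin S).$$
For $S=\{l\}$, the cell is a single point $s_l$ and receives mass one. Let $\sigma$ be the sum of these measures, and put
$$\psi(d)=e^{\sum_i x_id_i},\qquad \kappa(d,d')=e^{-\max_i(d_i-d_i')},\qquad x^S=\prod_{i\in S}x_i .$$

Consider a transition from $d$ to $d'$ with $R_{n+1}-R_n=r$. A pool in $S(d')$ contributes the density $x_ie^{-x_i(r+d_i'-d_i)}$. Any other pool contributes the probability $e^{-x_i(r+d_i'-d_i)}$. Integrating the product over the admissible range $r\ge\max_i(d_i-d'_i)$ gives
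$$P(d,\mathrm dd')=\frac{\psi(d)}{\psi(d')}\,\kappa(d,d')\,x^{S(d')}\,\sigma(\mathrm dd'). \tag{1}$$

Note that $q\le\kappa\le1$ and $1\le\psi\le1/q$. If $d$ has first miner $l$, write $t_j=\mu-d_j$ and $t^*=\max_{j\ne l}t_j$. Then
$$\kappa(s_i,d)=q+(e^{-t^*}-q)\delta_{il},\qquad \kappa(d,s_j)=e^{-d_j}. \tag{2}$$

By (1), $P(d,\{s_j\})\ge q^2x_j$ for all $d$ and $j$. Doeblin's theorem gives a unique stationary law $\Pi$, approached to within $(1-q^2)^n$ in total variation after $n$ steps. Hence the empirical frequency $\hat f_n(\omega)$ of a word $\omega$ in $W_1,\dots,W_n$ converges almost surely to its stationary probability $f(\omega)$. Summing covariances gives
$$\mathbb E\big(\hat f_n(\omega)-f(\omega)\big)^2\le C/n, \tag{3}$$
where $C$ depends only on $\mu$ and the length of $\omega$.

We also use a standard renewal structure (see, e.g., [6]). Cut the sequence of mining times at every gap longer than $\mu$, and call the pieces *clusters*. When a cluster begins, every pool knows all earlier blocks. Each cluster therefore creates its own stretch of heights, whose lags depend only on its gaps and its miners. The clusters are i.i.d., and a cluster has $m$ blocks with probability $q(1-q)^{m-1}$. Its miners are i.i.d. with law $x$, independently of its size and gaps.

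### 2.2 Fork Pattern Analysis

Let the letter $F$ stand for any width at least two. The *fork bits* are the widths written in the alphabet $\{1,F\}$. Exponents in words denote repetition.

For a word $\omega$ of length $m\ge0$, define
$$K(\omega)_{ij}=x_j\int\kappa(s_i,d^1)\kappa(d^1,d^2)\cdots\kappa(d^m,s_j)\prod_{r=1}^m x^{S(d^r)}\sigma(\mathrm dd^r),$$
where the integral runs over states whose widths spell $\omega$. The factors $\psi$ in (1) telescope, so
$$f(1\omega1)=a^\top K(\omega)h,\qquad K(\omega1\omega')=K(\omega)K(\omega'). \tag{4}$$
Here $h_j=e^{\mu x_j}$ and $a_j=e^{-\mu x_j}\Pi(s_j)$. Stationarity and (2) give
$$a_j=qx_jg_j,\qquad g_j=\mathbb E_\Pi[\psi(d)e^{-d_j}]\in[q,1/q]. \tag{5}$$

Put $X=\operatorname{diag}(x)$, and let $A_{ij}=q+(1-q)\delta_{ij}$. The matrix of the empty word is
$$Q=AX=q\,\mathbf 1x^\top+(1-q)X .$$

**Theorem 1.** *In every system, $Q$ has positive eigenvalues $\nu_1,\dots,\nu_M$ with sum one. There are real numbers $c_i$ such that*
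$$f(1^{n+1})=a^\top Q^nh=\sum_{i=1}^Mc_i\nu_i^n\qquad(n\ge0).$$
*Moreover, for $1\le w\le M$,*
$$e_w(\nu)=\Delta_w(\mu)\,e_w(x),\qquad \Delta_w(\mu)=(1-q)^{w-1}\big(1+(w-1)q\big). \tag{6}$$

Appendix A contains the proof. Two obstacles remain before (6) can be inverted. The delay is unknown, and an eigenvalue with $c_i=0$ does not appear in the run lengths.

## 3 Mining Power Recovery from Temporary Forks

### 3.1 Recovery from Fork Bits

From the fork bits, form three matrices indexed by $0\le i,j<M$:
$$H_0=\big(f(1^{i+j+1})\big),\qquad H_1=\big(f(1^{i+j+2})\big),\qquad H_F=\big(f(1^{i+1}F1^{j+1})\big).$$
Call the system *regular* if $H_0$ is invertible. For $2\le w\le M$, define the following functions of $\mu$:
$$I_w=\int_0^\mu s^{w-2}e^{-s}\,\mathrm ds,\qquad V_w=\int_0^\mu s^{w-2}e^{-s}\beta(s)\,\mathrm ds,$$
$$U_w=q^2\mu^{w-2}\beta(\mu)-\frac{q^2V_w}{1-q},\qquad 
\Gamma_w=\frac{w(w-1)}{\Delta_w}\left(I_w+\frac{U_w}{1+(M-1)q}\right).$$

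> **Algorithm 1: Fork inversion**
>
> **Input:** $H_0,H_1,H_F$.
>
> 1. Read $e_1(\nu),\dots,e_M(\nu)$ from the characteristic polynomial of $H_0^{-1}H_1$.
> 2. Solve for $\mu>0$:
> $$\sum_{w=2}^Me_w(\nu)\,\Gamma_w(\mu)=\operatorname{tr}(H_1^{-1}H_F). \tag{7}$$
> 3. Return $\mu$ and the roots of $z^M+\sum_{w=1}^M(-1)^w\dfrac{e_w(\nu)}{\Delta_w(\mu)}z^{M-w}$.

**Theorem 2.** *Let $(M,x,\mu)$ be regular.*

*(1) Equation (7) has exactly one solution, and Algorithm 1 returns $\mu$ and the shares.*

*(2) No other system, regular or not, has the same frequencies of all fork-bit words.*

*(3) If $M$ is known, Algorithm 1 applied to the empirical frequencies from $n$ heights has error $O(n^{-1/2})$ in probability. The constant depends on the system.*

Appendix B contains the proof. Its main step shows that every $\Gamma_w$ is strictly increasing. The next theorem, proved in Appendix C, shows that regularity is typical.

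**Theorem 3.** *For every $M\ge2$ and every $\mu>0$, the share vectors that are not regular form a closed Lebesgue-null subset of the open simplex. For $M=2$, the only such vector is $(1/2,1/2)$.*

**Insight 1.** *Concentrated mining and fast propagation can produce the same fork rate. For almost every share vector, the spacing of the forks tells them apart.*

### 3.2 Recovery from Fork Widths

A system with two equal shares is never regular. If the observer also records how many blocks each height has, no exception is needed.

**Theorem 4.** *Two systems with the same frequencies of all width words have the same number of pools, the same shares, and the same $\mu$.*

The proof, in Appendix D, shows that a long run of heights of maximal width erases the last block effect. Such runs remove the unknown stationary law from (4).

**Insight 2.** *In this model, the long-run fork record determines the Gini coefficient and the presence of a majority pool, whatever labels the pools use.*

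### 3.3 Observation Length Analysis

**Theorem 5.** *Let $x$ and $x'$ be different share distributions with a common delay $\mu$. Let $k\ge2$ be the least index with $p_k(x)\ne p_k(x')$.*

*(1) The two laws of $(W_1,\dots,W_n)$ are within $n(1-q)^{k-1}\le n\mu^{k-1}$ in total variation.*

*(2) Fix $x$ and $x'$. If $\mu\to0$ and $n\mu^{k-1}\to\infty$, counting the heights of width $k$ distinguishes them with error probability tending to zero.*

Appendix E contains the proof. For example, $(8,4,3)/15$ has a majority pool and $(7,6,2)/15$ does not. Both have $p_2=89/225$, and their $p_3$ differ. Separating them takes order $\mu^{-2}$ heights, although forks already appear after order $\mu^{-1}$ heights.

Such pairs exist with $k=M$ for every $M\ge3$. Take distinct shares with largest share $1/2$, and perturb the constant term of $\prod_i(z-x_i)$ slightly in both directions. The largest root moves to opposite sides of $1/2$, while $p_1,\dots,p_{M-1}$ stay fixed.

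**Insight 3.** *Forks with more than two branches are rare. At small delay, however, counting them separates two distributions with equal $p_2$ within the optimal order of heights.*

Exact recovery may thus depend on very rare events when there are many pools. The cost of approximate recovery does not grow without bound with their number. Sort share vectors in decreasing order and pad them with zeros.

**Theorem 6.** *Let $\mu>0$ be known. For every $\varepsilon>0$, there are $n=n(\mu,\varepsilon)$ and an estimator $\hat x(W_1,\dots,W_n)$ such that, for all $M$ and $x$,*
$$\Pr\big(\max_i|\hat x_i-x_i|>\varepsilon\big)\le\varepsilon .$$
*For all sufficiently small $\varepsilon$, any such estimator needs $n\ge\exp(c/\sqrt\varepsilon)$, where $c=c(\mu)>0$.*

The proof is in Appendix F. It uses compactness and gives no explicit upper bound on $n$.

## 4 Related Work

**Models of Temporary Forks.** Decker and Wattenhofer [7] relate forks to propagation delay. Sompolinsky and Zohar [8] analyze two nodes joined by a link of fixed delay. The models of [4] and of Sakurai and Shudo [9] allow many unequal miners and keep only two-branch forks. Recent work treats fork depth by regeneration [6] and chain growth by travelling waves [10], in both cases for identical miners. These studies go from parameters to forks, whereas we go from forks to parameters.

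**Measurement of Mining Power.** Pool shares are estimated from attributed blocks in [2], [3]. The closest work to ours is [5]. It approximates the fork rate by $\mu(1-p_2)$ and solves for an implied $p_2$ or an implied delay. Our results go further in three respects: 1) they are exact at every delay; 2) they recover every share; 3) they recover the delay at the same time. The calculation in [5] starts all miners at the same instant, which removes the dependence between heights that we use. Bahrani and Weinberg [11] also study the sequence of forked and unforked heights, in order to decide whether selfish mining is detectable.

**Identifiability of Hidden Processes.** Identifying a Markov chain from a function of its states goes back to Blackwell and Koopmans [12]. Factoring matrices of word probabilities, as in Algorithm 1, is a standard device [13]. It recovers transition operators only up to similarity. The work specific to our problem is to recover the network parameters from them and to verify the rank condition. The use of power sums and the compactification of share vectors in Appendices E and F come from Kingman's theory of partition structures [14].

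## 5 Conclusion

For honest mining with a common delay, block counts per height determine the whole distribution of mining power and the normalized delay. Fork bits suffice for almost every distribution. We leave open whether they suffice for all.

These are results about the model, and we have not tested them on data. A pool here is a group with no internal delay, and a pool that deliberately delays blocks internally can imitate several smaller ones. Unequal delays and incomplete records of stale blocks are natural next steps.

## Appendix A: Proof of Theorem 1

The matrix $A$ is positive definite, and $Q=AX$ is similar to $X^{1/2}AX^{1/2}$. So $Q$ is diagonalizable with positive eigenvalues. Its trace is $\sum_ix_i=1$. The formula for $f(1^{n+1})$ follows from (4).

Every $w\times w$ principal minor of $A$ equals $\Delta_w$. Hence the principal minor of $Q$ on a set $S$ of size $w$ is $\Delta_wx^S$. Summing over $S$ gives (6). ∎

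## Appendix B: Proof of Theorem 2

### B.1 The Trace Identity

Put $D=1+(M-1)q$. Then $A^{-1}\mathbf 1=\mathbf 1/D$, and every off-diagonal entry of $A^{-1}$ equals $-q/((1-q)D)$.

For a state $d$, let $u_i=\kappa(s_i,d)$ and $v_j=\kappa(d,s_j)$. Since $Q^{-1}=X^{-1}A^{-1}$,
$$\operatorname{tr}\big(Q^{-1}K(F)\big)=\int_{|S(d)|\ge2}x^{S(d)}\,v^\top A^{-1}u\;\sigma(\mathrm dd).$$
Let $l$ be the first miner of $d$. By (2), $v_l=A_{ll}$, and for $j\ne l$,
$$v_j=A_{lj}+q(e^{t_j}-1),\qquad (A^{-1}u)_j=\frac{q(1-e^{-t^*})}{(1-q)D}.$$
Therefore
$$v^\top A^{-1}u=e^{-t^*}+\frac{q^2(1-e^{-t^*})}{(1-q)D}\sum_{j\in S\setminus\{l\}}(e^{t_j}-1). \tag{8}$$

On a cell of width $w$, these $t_j$ range over $(0,\mu)^{w-1}$. The first term of (8) integrates to $(w-1)I_w$. The integral of $\sum_j(e^{t_j}-1)$ over $\{t^*\le s\}$ is $(w-1)s^{w-2}\beta(s)$. Integration by parts gives
$$\int_0^\mu(1-e^{-s})\,\mathrm d\big[s^{w-2}\beta(s)\big]=(1-q)\mu^{w-2}\beta(\mu)-V_w .$$
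So the second term of (8) integrates to $(w-1)U_w/D$. That term is nonnegative, so $U_w\ge0$.

Each set $S$ of size $w$ carries $w$ cells. Summing over them and using (6), we obtain
$$\operatorname{tr}\big(Q^{-1}K(F)\big)=\sum_{w=2}^Me_w(x)\,w(w-1)\Big(I_w+\frac{U_w}D\Big)=\sum_{w=2}^Me_w(\nu)\Gamma_w(\mu). \tag{9}$$

### B.2 Monotonicity in the Delay

We use the monotone form of l'Hôpital's rule. Suppose that $y(0+)=Y(0+)=0$, that $Y'>0$, and that $y'/Y'$ is strictly increasing. Cauchy's mean value theorem gives $y/Y<y'/Y'$, and hence $(y/Y)'>0$.

The functions $I_w,V_w,U_w,\Delta_w$ vanish at $0+$. Differentiating in $\mu$ and using $q\beta(\mu)=1-q-q\mu$, we find
$$\Delta_w'=w(w-1)q^2(1-q)^{w-2},$$
$$(I_w+U_w)'=\frac{q^2(2-q)}{1-q}\mu^{w-1}+(w-2)q^2\mu^{w-3}\beta(\mu)+\frac{q^2(2-q)}{(1-q)^2}V_w .$$

Put $\rho=\mu/(1-q)$. The functions $\rho$, $b$ and $2-q$ are positive and strictly increasing. Since $V_w'/((1-q)^w)'=b\rho^{w-1}/w$, the rule shows that $V_w/(1-q)^w$ is increasing. Consequently, both
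$$\frac{w(w-1)I_w'}{\Delta_w'}=e^\mu\rho^{w-2}$$
and
$$\frac{w(w-1)(I_w+U_w)'}{\Delta_w'}=(2-q)\rho^{w-1}+(w-2)b\rho^{w-2}+\frac{(2-q)V_w}{(1-q)^w}$$
are strictly increasing.

By the rule, $y_0=I_w/\Delta_w$ and $y_1=(I_w+U_w)/\Delta_w$ have positive derivatives. Also $y_1\ge y_0$, and $1/D\in(0,1)$ is increasing. Thus
$$\frac{\Gamma_w'}{w(w-1)}=\Big(1-\frac1D\Big)y_0'+\frac{y_1'}D+\Big(\frac1D\Big)'(y_1-y_0)>0. \tag{10}$$

### B.3 Proof of the Three Claims

Let $\mathcal L$ have rows $a^\top Q^i$ and let $\mathcal R$ have columns $Q^jh$, for $0\le i,j<M$. By (4),
$$H_0=\mathcal L\mathcal R,\qquad H_1=\mathcal LQ\mathcal R,\qquad H_F=\mathcal LK(F)\mathcal R .$$
Regularity makes $\mathcal L$ and $\mathcal R$ invertible. So $H_0^{-1}H_1$ is similar to $Q$, and $H_1^{-1}H_F$ is similar to $Q^{-1}K(F)$.

By (9), the true $\mu$ solves (7). It is the only solution, by (10) and $e_w(\nu)>0$. By (6), the polynomial in step 3 is $\prod_i(z-x_i)$. This proves claim (1).

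Theorem 1 and the Vandermonde determinant give
$$\det H_0=\prod_ic_i\prod_{i<j}(\nu_i-\nu_j)^2. \tag{11}$$
Thus the $\nu_i$ are distinct and every $c_i$ is nonzero. Suppose a second system has the same frequencies. Distinct geometric sequences are linearly independent, so each $\nu_i$ is an eigenvalue of its matrix $Q'$.

The $\nu_i$ already sum to $1=\operatorname{tr}Q'$, and all eigenvalues of $Q'$ are positive. Hence the second system has exactly $M$ pools. It then has the same $H_0,H_1,H_F$, and claim (1) gives claim (2).

If $x_i=x_j$ with $i\ne j$, rows $i$ and $j$ of $\mathcal R$ coincide. So a regular system has distinct shares, and the roots in step 3 are simple. By (10) and the implicit function theorem, the output is a smooth function of the input near the true frequencies. Claim (3) now follows from the bound (3). ∎

## Appendix C: Proof of Theorem 3

Fix $\mu>0$.

### C.1 Analyticity

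By the renewal-reward theorem, $g_j$ is the expected sum of $\psi(d)e^{-d_j}$ over the heights of a cluster, divided by the expected number of those heights. Both expectations have the form
$$\sum_{m\ge1}q(1-q)^{m-1}\sum_{i_1,\dots,i_m}x_{i_1}\cdots x_{i_m}\,\Theta_{i_1\dots i_m}(x),$$
where each $\Theta$ is entire and bounded by $me^{\mu\|x\|_1}$.

These series converge locally uniformly for complex $x$ with $\|x\|_1<1/(1-q)$. On the closed simplex, the denominator is at least one. So $g_j$ is analytic near the closed simplex, and by (5) so is $\det H_0$. A nonzero analytic function on the open simplex has a closed null zero set. It therefore suffices to find one regular vector for each $M$.

### C.2 A Criterion for Regularity

Suppose that the shares are distinct. The equation
$$\sum_j\frac{x_j}{z-x_j}=e^\mu-1 \tag{12}$$
has one root between any two consecutive shares and one root above the largest.

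For a root $z$, put $\phi_j=1/(z-x_j)$. Then $\phi$ and $X\phi$ are right and left eigenvectors of $Q$ for the eigenvalue $(1-q)z$. The corresponding coefficient in Theorem 1 is $(a^\top\phi)(\phi^\top Xh)/(\phi^\top X\phi)$.

The function $y\mapsto(e^{\mu y}-1)/y$ is strictly increasing, and $x_j-z<1$. Hence (12) gives
$$e^{-\mu z}\phi^\top Xh=e^\mu-1-\sum_jx_j\frac{e^{\mu(x_j-z)}-1}{x_j-z}>0. \tag{13}$$
By (5) and (11), the system is regular exactly when
$$\Lambda(z)=\sum_j\frac{x_jg_j}{z-x_j}\ne0\quad\text{for every root $z$ of (12)}.$$

### C.3 Induction on the Number of Pools

For $M=2$, the function
$$e^{d_1+d_2}\kappa(d,d')=\exp\min\{d_2+d_1',\,d_1+d_2'\}$$
is symmetric in $d$ and $d'$. By (1), the chain is reversible with respect to $\psi(d)^{-2}e^{d_1+d_2}x^{S(d)}\sigma(\mathrm dd)$. Thus $\Pi(s_j)$ is proportional to $x_je^{2\mu x_j}$, and $a$ is a positive multiple of $Xh$. By (13), every vector with $x_1\ne x_2$ is regular. Equal shares are not regular, by B.3.

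Now let $M\ge3$, and let $x$ be a regular vector with $M-1$ pools. Consider $((1-\eta)x,\eta)$ as $\eta\downarrow0$. By (6), $M-1$ roots of (12) tend to the roots for $x$, and the remaining root $z_\eta$ tends to zero. At the first $M-1$ roots, $\Lambda$ tends to its old nonzero values, by C.1.

At $z_\eta$, each of the first $M-1$ terms of (12) tends to $-1$. So the last term tends to $e^\mu+M-2$. At $\eta=0$, pool $M$ never mines and has lag $\mu$, so $g_M=q\,\mathbb E_\Pi\psi$. It follows that
$$\Lambda(z_\eta)\longrightarrow\mathbb E_\Pi\Big[\psi(d)\Big(1+(M-2)q-\sum_{j<M}e^{-d_j}\Big)\Big],$$
where $\Pi$ belongs to the system with $M-1$ pools.

In the last sum, one term equals one and the others are at least $q$. The integrand is therefore nonpositive, and it is negative at every fork. Forks have positive probability because $M-1\ge2$. So the limit is negative, and the new vector is regular for small $\eta$. ∎

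## Appendix D: Proof of Theorem 4

By (1), $M$ is the largest width with positive frequency. For the word consisting of $m$ copies of $M$,
$$K(M^m)_{ij}=(x_1\cdots x_M)^m\,\kappa_m(s_i,s_j)\,x_j,$$
where $\kappa_0=\kappa$ and
$$\kappa_{m+1}(d,d'')=\int_{|S(d')|=M}\kappa(d,d')\kappa_m(d',d'')\,\sigma(\mathrm dd').$$
The kernel $\kappa_m$ is invariant under permutations of the pools. Thus $\kappa_m(s_i,s_j)$ takes one value $\alpha_m$ for $i\ne j$ and one value $\alpha_m'$ for $i=j$.

Put $r_m(d)=\kappa_m(d,s_1)/\kappa_m(d,s_2)$. Then $r_{m+1}(d)$ is the mean of $r_m$ under the probability measure on width-$M$ states proportional to $\kappa(d,\cdot)\kappa_m(\cdot,s_2)\sigma$. Since $q\le\kappa\le1$, each of these measures dominates $q$ times a probability measure that does not depend on $d$.

The oscillation of $r_m$ therefore shrinks by a factor $1-q$ at each step. As $r_m(s_1)=\alpha_m'/\alpha_m=1/r_m(s_2)$, we get $\alpha_m'/\alpha_m\to1$. So a scalar multiple of $K(M^m)$ tends to $\mathbf 1x^\top$. By (4),
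$$\lim_{m\to\infty}\frac{f(1\,M^m\,1^{n+1}M^m\,1)}{f(1\,M^m\,1\,M^m\,1)}=x^\top Q^n\mathbf 1\qquad(n\ge0).$$

The frequencies thus determine the rational function $C(u)=x^\top(u-Q)^{-1}\mathbf 1$. Its value at zero is
$$C(0)=-\mathbf 1^\top A^{-1}\mathbf 1=-\frac M{1+(M-1)q}.$$
Since $M\ge2$, this determines $q$ and hence $\mu$.

Finally, put $G(u)=\sum_jx_j/(u-(1-q)x_j)$. Direct substitution shows that
$$\big((u-Q)^{-1}\mathbf 1\big)_j=\frac1{(1-qG(u))\,(u-(1-q)x_j)}. \tag{14}$$
So $G=C/(1+qC)$ is determined. A share $y$ held by exactly $r$ pools gives $G$ a pole at $(1-q)y$ with residue $ry$. This determines all shares with their multiplicities. ∎

## Appendix E: Proof of Theorem 5

(1) The widths produced by a cluster depend only on its gaps and on the partition of its blocks by miner. Given a partition $\mathcal P$ of $m$ blocks, the miner is constant on each part with probability $\prod_{B\in\mathcal P}p_{|B|}(x)$. By Möbius inversion, the law of the partition by miner depends only on $p_1,\dots,p_m$.

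We can therefore give both systems the same mining times, and couple them to agree on every cluster with fewer than $k$ blocks. The first $n$ heights come from at most the first $n$ clusters. Each cluster has at least $k$ blocks with probability $(1-q)^{k-1}$. A union bound proves the claim.

(2) Put $\theta=k\mu^{k-1}e_k(x)$. By the kernel formula (1), the conditional probability that the next height has width $k$ always lies in $[q^2\theta,\theta/q]$.

Let $N_k$ count such heights among the first $n$. Subtracting the sum of the conditional probabilities from $N_k$ leaves a martingale with variance at most $n\theta/q$. Chebyshev's inequality gives
$$\frac{N_k}{n\mu^{k-1}}\longrightarrow k\,e_k(x)\quad\text{in probability},$$
and likewise for $x'$. By Newton's identities,
$$ke_k(x)-ke_k(x')=(-1)^{k-1}\big(p_k(x)-p_k(x')\big)\ne0 .$$
A threshold between the two limits gives the test. ∎

## Appendix F: Proof of Theorem 6

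### F.1 Reduction to Limit Systems

We claim that there are finitely many words and a $\delta>0$ with the following property: two systems whose frequencies of these words differ by at most $\delta$ satisfy $\|x-x'\|_\infty\le\varepsilon$.

Given the claim, let the estimator return any system whose frequencies of these words are within $\delta/2$ of the empirical ones, if there is one. By (3), the true system qualifies with probability at least $1-\varepsilon$ once $n$ is large, uniformly in $M$ and $x$.

Suppose that the claim fails. Then there are sequences $x^{(m)},x'^{(m)}$ at distance greater than $\varepsilon$ whose frequency differences tend to zero for every word. Sorted shares satisfy $x_i\le1/i$. Along a subsequence, the vectors therefore converge uniformly to limits $x\ne x'$, and all frequencies converge. We obtain a contradiction by showing that the limiting frequencies determine $x$.

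Put $x_0=1-\sum_{i\ge1}x_i$, and define
$$\chi=x_0\delta_0+\sum_{i\ge1}x_i\delta_{x_i},\qquad Z(y)=\exp\int\frac{\log(1+yt)}t\,\chi(\mathrm dt)=e^{x_0y}\prod_{i\ge1}(1+yx_i).$$
The corresponding measures $\chi^{(m)}$ converge weakly to $\chi$, again because $x_i^{(m)}\le1/i$. Hence $Z^{(m)}\to Z$ locally uniformly on $[0,\infty)$. By (5), along a further subsequence, the measures $\sum_ia_i^{(m)}\delta_{x_i^{(m)}}$ converge weakly to a measure $a$ with $q^2\chi\le a\le\chi$.

For a finite system and $z>0$, let $K_z=\sum_wz^{w-1}K(w)$. Regard a function $\varphi$ on $[0,1]$ as the vector $(\varphi(x_i))_i$, so that $h(t)=e^{\mu t}$. In (2), write $e^{-t^*}-q=\int_0^\mu e^{-s}\mathbf 1\{t^*\le s\}\,\mathrm ds$. Integrating over cells and summing over $S$ gives
$$(Q\varphi)(t)=q\int\varphi\,\mathrm d\chi+(1-q)t\varphi(t),$$
$$(K_z\varphi)(t)=t\int_0^\mu e^{-s}(\mathcal N_s\varphi)(t)\,\mathrm ds+q\int\mathcal N_\mu\varphi\,\mathrm d\chi, \tag{15}$$
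where
$$(\mathcal N_s\varphi)(t)=\frac{Z(zs)}{1+zst}\left[(Q\varphi)(t)+q\beta(s)\left(\int\frac{zy\,\varphi(y)}{1+zsy}\,\chi(\mathrm dy)-\frac{zt^2\varphi(t)}{1+zst}\right)\right]. \tag{16}$$

These formulas also define operators on $C[0,1]$ for the limit $\chi$. For fixed $z$, the finite-system operators are uniformly bounded and converge strongly to them. Hence
$$\sum_{w,w'}z^{w+w'-2}f^{(m)}(1\,w\,1^{n+1}w'\,1)\longrightarrow\Phi_n(z):=\int K_zQ^nK_zh\,\mathrm da .$$
The series have nonnegative coefficients and are uniformly bounded at $2z$, so their tails at $z$ are uniformly small. Thus the limiting frequencies determine every $\Phi_n$.

### F.2 The Case Where $Z$ Is a Polynomial

Here $x_0=0$ and $x$ has finite support, so $x^{(m)}\to x$ in $\ell_1$. The miners in any fixed number of clusters can be coupled to agree with probability tending to one. Together with the uniform mixing bound of Section 2.1, this shows that the limiting frequencies are those of $x$ itself.

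In particular, $\Phi_0$ is a polynomial. Theorem 4 distinguishes any two limits of this kind that have at least two pools. The one-pool limit is distinguished from them by having no forks.

### F.3 The Case Where $Z$ Is Not a Polynomial

The measure $\chi$ is purely atomic and $a\le\chi$. We may therefore work with bounded functions on the atoms of $\chi$, in the supremum norm. Let $z\to\infty$. The bracket in (16) is $O(\|\varphi\|)$, uniformly in $z$, $s\le\mu$ and $t$.

Since $Z$ is a nonpolynomial entire function with nonnegative coefficients,
$$\frac{Z'(zs)}{Z'(z\mu)}\to0\quad(s<\mu),\qquad \frac{z\mu Z'(z\mu)}{Z(z\mu)}\to\infty .$$
Also $Z'(y)=\int Z(y)(1+yt)^{-1}\chi(\mathrm dt)$. Every atom satisfies $t\le\chi(\{t\})$, so $tZ(zs)/(1+zst)\le Z'(zs)$. By dominated convergence, the first term of (15) is $o(Z'(z\mu))\|\varphi\|$.

After division by $Z'(z\mu)$, the second term is $q$ times the mean of the bracket under the probability measure
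$$\frac{Z(z\mu)}{Z'(z\mu)}\,\frac{\chi(\mathrm dt)}{1+z\mu t}.$$
Under this measure, $t$ has mean at most $Z(z\mu)/(z\mu Z'(z\mu))$, which tends to zero. The terms of the bracket that depend on $t$ are $O(t\|\varphi\|)$. Hence, uniformly over $\|\varphi\|\le1$,
$$\frac{K_z\varphi}{Z'(z\mu)}\longrightarrow q^2\ell(\varphi)\mathbf 1,\qquad \ell(\varphi)=\int\big(1+b\,\mathbf 1\{y>0\}\big)\varphi(y)\,\chi(\mathrm dy).$$
It follows that
$$\frac{\Phi_n(z)}{Z'(z\mu)^2}\longrightarrow q^4\,a([0,1])\,\ell(h)\,\ell(Q^n\mathbf 1)>0. \tag{17}$$
In particular, $\Phi_0$ is not a polynomial, which separates this case from F.2.

We have $Z(y)/(1+y)\le Z'(y)\le Z(y)$, and $y^{-1}\log Z(y)\to x_0$ by dominated convergence. So $z^{-1}\log\Phi_0(z)\to2\mu x_0$. This determines $x_0$, and hence $\ell(\mathbf 1)=1+b(1-x_0)$.

By (17), the limits of $\Phi_n/\Phi_0$ now determine all $\ell(Q^n\mathbf 1)$. They therefore determine $C_\ell(u)=\ell((u-Q)^{-1}\mathbf 1)$ for large $u$. With $G(u)=\int(u-(1-q)t)^{-1}\chi(\mathrm dt)$, the calculation (14) gives
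$$C_\ell=\frac{(1+b)G-bx_0/u}{1-qG},\qquad\text{so}\qquad G=\frac{C_\ell+bx_0/u}{1+b+qC_\ell}.$$
The function $G$ determines the moments of $\chi$, hence $\chi$, and hence $x$. This contradiction proves the claim in F.1.

### F.4 The Lower Bound

Let $M$ be the largest multiple of four with $M^{-2}>2\varepsilon$. For $1\le j\le M$, put
$$x_j=\frac{2+\cos(2j\pi/M)}{2M},\qquad x_j'=\frac{2+\cos((2j+1)\pi/M)}{2M}.$$
A trigonometric polynomial of degree less than $M$ has the same average on both grids. So these are share vectors with equal $p_1,\dots,p_{M-1}$.

One entry of $x$ equals $1/M$. Every entry of $x'$ differs from $1/M$ by at least $\sin(\pi/M)/(2M)\ge M^{-2}$. The sorted vectors are thus more than $2\varepsilon$ apart.

An estimator as in the theorem forces the two laws of the data to be at least $1-2\varepsilon$ apart in total variation. Theorem 5(1) then gives $n\ge(1-2\varepsilon)(1-q)^{-(M-1)}$. Since $M\sim(2\varepsilon)^{-1/2}$, the bound follows. ∎
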